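# Inefficiency of Randomized First-Price Auctions in Auto-bidding with Budgets and Multiplicative Bid Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study auctions for $n$ value-maximizing auto-bidders with budget and return-on-spend constraints. Liaw, Mehta and Zhu showed that randomizing the first-price auction reduces its price of anarchy (PoA) from $n$ to at most $2$. We show that any constant guarantee of this kind needs bids whose precision grows with $n$. As in their work, we compare pure equilibria with the optimal randomized allocation, and values may exceed budgets.

Suppose that positive bids must be integer powers of $1+\delta$, where $0<\delta\le1$, and put $F_c=\exp\sqrt{c\ln(1+\delta)\ln n}$. We prove that every monotone auction in which the winner pays its bid has PoA $\Omega(F_{1/2})$. For fixed $\delta$, a new auction matches this up to a constant factor. If raising a bid may never help a rival, the optimal PoA for fixed $\delta$ is $\Theta(F_{2/3})$. The quasi-proportional auction with its best exponent has PoA $\Theta(F_1)$. When bidders bid uniformly with multipliers on the same grid, the optimum over anonymous monotone first-price auctions is also $\Theta(F_1)$, so uniform bidding hurts even randomized auctions. In both bidding models, a monotone first-price auction can have PoA at most $2+o(1)$ if and only if $\delta=o(1/\log n)$.

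## 1 Introduction

An advertiser who uses auto-bidding gives an agent a budget and a return-on-spend (ROS) target. The agent then buys as much value as these constraints allow [1]. An auction for such agents is usually judged by its price of anarchy (PoA), the worst ratio of the optimal liquid welfare to the liquid welfare of an equilibrium.

Liaw, Mehta and Zhu [17] found that budgets make randomization essential. The deterministic first-price auction (FPA) has PoA $n$. The quasi-proportional FPA picks bidder $i$ with probability proportional to $b_i^\alpha$ and charges the winner its bid, and its PoA is at most $2$ as $\alpha\to\infty$. They explain the benefit of randomization by the bidders' ability to buy slightly more by bidding slightly more. Their proof for the quasi-proportional FPA accordingly uses an infinitesimal increase of a bid.

Bids and bid multipliers, however, have finite precision. Without budgets this hardly matters: if consecutive bids differ by a factor $1+\delta$, the PoA of FPA is at most $2+\delta$ (Proposition 6.1). One might expect the same with budgets, perhaps after smoothing the allocation rule. This suggests three questions.

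- Does some randomized first-price auction keep a constant PoA when the bid increment is fixed?
- How fine must the increment be to recover the factor $2$?
- Is the quasi-proportional FPA a good choice in this setting, and does uniform bidding still help randomized auctions?

### 1.1 Our contributions

We restrict positive bids to integer powers of $1+\delta$, with $0<\delta\le1$. Under uniform bidding we restrict the multipliers instead. The rest of the model is that of [17]: bids are deterministic, constraints hold in expectation, and the benchmark is the optimal randomized allocation. By a *first-price auction* we mean any monotone, possibly randomized, allocation rule in which the winner pays its bid. The rule may depend on $n$ and $\delta$. Throughout,
$$F_c=\exp\sqrt{c\,\ln(1+\delta)\,\ln n}.$$

**Table 1.** Optimal PoA of first-price auctions with increment $\delta$.

| Auctions | Bidding | Lower bound | Upper bound |
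|---|---|---|---|
| All | Non-uniform | $F_{1/2}/10$ (Thm 3.1) | $481F_{1/2}/\sqrt\delta$ (Thm 3.4) |
| Competitive | Non-uniform | $\sqrt\delta\,F_{2/3}/16$ (Thm 4.1) | $61F_{2/3}$ (Thm 4.2) |
| Quasi-proportional | Non-uniform | $F_1/12$ (Thm 5.1) | $5F_1$ (Thm 5.2) |
| Anonymous | Uniform | $F_1/480$ (Thm 3.7) | $5F_1$ (Thm 5.2) |

Our main result answers the first question negatively. For every fixed $\delta$, the PoA of every first-price auction grows faster than any power of $\log n$. The proof uses a single query, and it assumes neither anonymity nor scale invariance.

The idea is that a bidder whose budget is just below the cost of its next bid cannot move. An efficient auction must therefore keep the total cost of these next bids small, which limits how fast winning probabilities can grow from one bid level to the next. If the number of bidders falls geometrically with the level, the auction is then forced to sell mostly to low bidders. A new auction, the *shortlist FPA*, shows that the resulting bound is tight for fixed $\delta$.

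Next, we call an auction *competitive* if raising one bid never increases a rival's winning probability. This requirement changes the constant in the exponent from $1/2$ to exactly $2/3$. The quasi-proportional FPA is competitive but not optimal: its constant is $1$, and its PoA becomes $\Omega(n)$ in the limit $\alpha\to\infty$.

Under uniform bidding, the quasi-proportional FPA is optimal among anonymous first-price auctions up to an absolute constant factor. Since $F_1=F_{1/2}^{\sqrt2}$, uniform bidding makes the optimal PoA polynomially worse for fixed $\delta$. With continuous bids, by contrast, it improved the guarantee for the randomized two-bidder auction in [17].

Finally, Corollary 5.3 gives the precision needed in either bidding model. A bounded PoA is possible exactly when $\delta=O(1/\log n)$. For $n^{-1/2}\le\delta\le1/\ln n$ and large $n$, the optimum is $2+\Theta(\delta\log n)$.

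As in [17], an upper bound is a statement about all equilibria that exist. For competitive auctions we also prove existence under uniform bidding, and for a single query under non-uniform bidding. We do not prove existence for the shortlist FPA.

### 1.2 Related works

Liquid welfare is due to Dobzinski and Paes Leme [10], and its price of anarchy was studied by Azar et al. [3]. For auto-bidders with only an ROS constraint, FPA has PoA $2$ [8, 16] and is efficient under uniform bidding [9]. Randomization helps when there are two bidders [16, 18]. The closest work to ours is [17], which adds budgets and analyzes a version of the quasi-proportional auctions of Mirrokni et al. [19]. Later work treats heterogeneous bidders and coarse correlated equilibria [6, 15], pacing equilibria in general mechanisms [2], and Nash equilibria in continuous multipliers for utility maximizers [12]. We know of no earlier bound on the PoA of budgeted auto-bidding in terms of a multiplicative bid increment.

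Earlier analyses of discrete bids without budgets found small losses. Hartline, Hoy and Taggart [13, §5.3] show this for winner-pays-bid auctions with an additive grid, and Caragiannis et al. [4] show it for the generalized second-price auction. Feldman et al. [11] compare deterministic and randomized uniform bids for a single budgeted advertiser.

We use three existing ideas. Lemma 3.2(a) adapts a device of Caragiannis and Voudouris [5], who raise values and impose budgets so that given bids remain an equilibrium. Our upper bounds follow [17] in separating the bidders whose value reaches their budget, and in charging the other bidders' losses to the spend. Proposition 4.3 is a discrete version of the monotonicity argument for first-price pacing by Conitzer et al. [7].

## 2 Preliminaries

There is a set $A$ of $n\ge2$ bidders and a finite set $Q$ of queries. Bidder $i$ has a budget $B_i>0$ and a value $v_{i,j}\ge0$ for query $j$. Fix $\delta\in(0,1]$ and write
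$$q=1+\delta,\qquad \varepsilon=\ln q,\qquad G_+=\{q^t:t\in\mathbb Z\},\qquad G=G_+\cup\{0\}.$$
Thus $F_c=\exp\sqrt{c\varepsilon\ln n}$. We often use $q\le2$ without comment.

Under *non-uniform bidding*, bidder $i$ chooses a bid $b_{i,j}\in G$ for each query. Under *uniform bidding*, it chooses a multiplier $m_i\in G$ and bids $m_iv_{i,j}$. A *step* multiplies a positive bid or multiplier by $q$.

### 2.1 First-price auctions

Each query is sold separately by the same auction. A *first-price auction* is a rule $\pi$ that maps a bid vector $b$ to winning probabilities $\pi_i(b)\ge0$ with $\sum_i\pi_i(b)\le1$. We require $\pi_i$ to be non-decreasing in $b_i$. The winner pays its bid and the others pay nothing. For non-uniform bidding, $\pi$ need only be defined on $G^n$.

The auction is *anonymous* if permuting the bids permutes the probabilities. It is *competitive* if $\pi_i$ is non-increasing in $b_k$ for all $k\ne i$.

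For a bid vector $b$ on one query, we write
$$x_i=\pi_i(b),\qquad x_i^+=\pi_i(qb_i,b_{-i}),\qquad S=\sum_i b_ix_i,\qquad J_i=qb_ix_i^+ .$$
So $S$ is the expected spend on the query, and $J_i$ is what bidder $i$ would spend after one step. Monotonicity gives $J_i\ge qb_ix_i$. More precisely,
$$J_i-b_ix_i=qb_i(x_i^+-x_i)+\delta b_ix_i. \tag{1}$$
When there are several queries we add a subscript $j$.

### 2.2 Equilibrium

Let $V_i=\sum_jx_{i,j}v_{i,j}$ be the value of bidder $i$, and let $P_i=\sum_jx_{i,j}b_{i,j}$ be its spend. Its budget constraint is $P_i\le B_i$ and its ROS constraint is $P_i\le V_i$. Bids form an *equilibrium* if all constraints hold and no bidder has a deviation that increases its value and satisfies both of its own constraints.

The liquid welfare is $\mathrm{LW}=\sum_i\min\{B_i,V_i\}$. Let $\pi^*$ be a randomized allocation of maximum liquid welfare $\mathrm{OPT}$, and put $\mathrm{OPT}(i)=\min\{B_i,\sum_j\pi^*_{i,j}v_{i,j}\}$. The PoA is the least $\rho\ge1$ such that $\mathrm{OPT}\le\rho\,\mathrm{LW}$ at every equilibrium of every instance with $n$ bidders. In lower bound proofs we assume it is finite, since otherwise there is nothing to prove.

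Whenever the constraints hold,
$$\sum_jS_j\le \mathrm{LW}. \tag{2}$$

## 3 General First-Price Auctions

We begin with the lower bound, and then give an auction that matches it.

**Theorem 3.1.** *In either bidding model, every first-price auction has PoA at least $F_{1/2}/10$, even on instances with one query. Moreover, there are absolute constants $c_0>0$ and $n_0$ such that, if $n\ge n_0$ and $\delta\ge n^{-1/2}$, the PoA is at least $2+c_0\min\{1,\delta\ln n\}$.*

The proof uses two lemmas. The first turns a welfare guarantee into inequalities that hold at every positive bid vector.

**Lemma 3.2.** *Suppose that the PoA on single-query instances is at most $\rho$ in either bidding model. Then every $b\in G_+^n$ satisfies the following.*

*(a) For each bidder $k$, $(1-x_k)b_k\le(\rho-1)S$. In particular, $b_k\le\rho S$.*

*(b) If $I\subseteq A$ and $\sum_{i\in I}x_i\le\frac1{4\rho}$, then $\sum_{i\in I}J_i\le2\rho S$.*

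*(c) $\sum_{i\in A}J_i\le18\rho^2S$.*

*Proof.* We construct single-query instances with values in $G_+$, on which the two bidding models coincide. A lower bid never gains value. Hence $b$ is an equilibrium provided that $v_i\ge b_i$, that $B_i\ge b_ix_i$, and that every higher bid with positive winning probability violates a constraint.

(a) Set $v_k=B_k=b_k$, so that the ROS constraint stops bidder $k$ from raising its bid. Give every other bidder $i$ a large value $H\in G_+$. If $x_i>0$, set $B_i=b_ix_i$. If $x_i=0$, choose $B_i>0$ below every positive expected payment of $i$ at a higher bid. This is possible because those payments form a non-decreasing sequence.

Then $b$ is an equilibrium with $\mathrm{LW}=S$. As $H\to\infty$, the bidders other than $k$ need vanishing probability to reach their budgets, and the rest can go to $k$. Thus $b_k+\sum_{i\ne k}b_ix_i\le\rho S$, which gives both claims.

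(b) We may assume that $I$ is nonempty and that $J_i>0$ for all $i\in I$. Then $J_i>b_ix_i$ on $I$. Put $J_I=\sum_{i\in I}J_i$ and choose $v\in G_+$ with $J_I\le v\le2J_I$. For $i\in I$, set $v_i=\max\{v,b_i\}$ and take any $B_i\in(b_ix_i,J_i)$. For $i\notin I$, set $v_i=B_i=b_i$.

A higher bid violates the budget of a member of $I$. For the other bidders, it violates the ROS constraint if it can win. So $b$ is an equilibrium, and
$$\mathrm{LW}\le S+v\sum_{i\in I}x_i\le S+\frac{J_I}{2\rho}.$$
Giving each $i\in I$ probability $B_i/v$ is feasible, so $\mathrm{OPT}\ge\sum_{i\in I}B_i$. Letting $B_i\uparrow J_i$ yields $J_I\le\rho S+J_I/2$.

(c) Put each bidder with $x_i>\frac1{8\rho}$ in a group of its own. By (a), it has $J_i\le qb_i\le2\rho S$. Group the remaining bidders greedily, closing a group once its total probability exceeds $\frac1{8\rho}$. Part (b) applies to each of these groups. All groups but at most one have probability above $\frac1{8\rho}$, so there are at most $8\rho+1\le9\rho$ groups. Each contributes at most $2\rho S$. ∎

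The second lemma shows that a bound like (c) forces a low spend even when high bids are present.

**Lemma 3.3.** *Suppose that $C\ge1$ and $\sum_iJ_i\le CS$ for all $b\in G_+^n$. Let $K=2C$ and let $T\ge0$ be an integer. Draw the bids independently, with $\Pr[b_i=q^t]$ proportional to $K^{-t}$ for $t\in\{0,\dots,T\}$. Then*
$$\mathbb E[S]\le\frac{2}{1+q^{-T}}\qquad\text{and}\qquad\Pr[b_i=q^T]\ge\frac1{2K^T}.$$

*Proof.* The second claim holds because $\sum_tK^{-t}\le2$.

For the first, let $U=\sum_{i:b_i>1}b_ix_i$. For fixed $b_{-i}$, the spend of bidder $i$ at bid $q^{t+1}$ equals $J_i$ at bid $q^t$. By independence, for $t<T$,
$$\mathbb E\big[b_ix_i\,\mathbf 1\{b_i=q^{t+1}\}\big]=\frac1K\,\mathbb E\big[J_i\,\mathbf 1\{b_i=q^t\}\big].$$
Summing over $i$ and $t$ gives $\mathbb E[U]\le\frac1K\mathbb E[\sum_iJ_i]\le\frac12\mathbb E[S]$. We also have
$$S=\sum_ix_i+\sum_i(b_i-1)x_i\le1+(1-q^{-T})U .$$
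Take expectations and rearrange. ∎

*Proof of Theorem 3.1.* Let $\rho$ be the PoA on single-query instances. By Lemma 3.2(c), Lemma 3.3 applies with $K=36\rho^2$. Let $N$ be the number of bidders who bid $q^T$. If $N\ge1$, one of them wins with probability at most $1/N\le2/(N+1)$. Lemma 3.2(a) then gives
$$(\rho-1)S\ge q^T\Big(1-\frac2{N+1}\Big),$$
and this holds trivially when $N=0$. A binomial variable with parameters $n,p$ satisfies $\mathbb E[1/(N+1)]\le1/(np)$. Taking expectations, we obtain for every $T\ge0$
$$\rho-1\ \ge\ \frac{1+q^T}{2}\Big(1-\frac{4K^T}{n}\Big). \tag{3}$$

The first claim is trivial for $n<8$, since then $F_{1/2}<10$. Otherwise take $T=\lfloor\log_K(n/8)\rfloor$. Then (3) gives $q^T\le4\rho$, while $n\le K^{T+2}$. Hence
$$\varepsilon\ln n\le\varepsilon(T+2)\ln K\le2\ln(16\rho)\ln(6\rho)\le2\ln^2(10\rho),$$
where the last step is the AM-GM inequality. This says that $\rho\ge F_{1/2}/10$.

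For the second claim we may assume $\rho\le3$, so that $K\le324$. Take $T=\lfloor\frac12\log_{324}n\rfloor$. If $n\ge64$ and $\delta\ge n^{-1/2}$, then (3) gives
$$\rho-1\ge\Big(1+\frac{\delta T}2\Big)\Big(1-\frac4{\sqrt n}\Big)\ge1+\delta\Big(\frac T4-4\Big).$$
For large $n$ the last term is $\Omega(\delta\ln n)$. ∎

**The shortlist FPA.** We now define the matching auction. Put $F=F_{1/2}$ and $K=F^2>1$. A zero bid never wins. Given a nonzero $b\in G^n$ with highest bid $b^*$, the *depth* of a positive bid is the integer $d_i=\log_q(b^*/b_i)$. Let $N_d$ be the number of bidders of depth at most $d$, and define
$$h=\max\{d\ge1:N_d\ge K^{d-1}\}.$$
The *shortlist* consists of the bidders of depth at most $h$. Give each positive bid the weight
$$y_i=\begin{cases}1/N_h&\text{if }d_i\le h,\\ \delta\,q^{h-d_i}K^{1-d_i}&\text{if }d_i>h.\end{cases}$$
Let $M_i=\max_{k\ne i}b_k$ and $\varphi_i=\min\{1,b_i/(q^2M_i)\}$, with $\varphi_i=1$ if $M_i=0$. Bidder $i$ wins with probability
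$$\pi_i(b)=\frac{(1+\varphi_i)\,y_i}{8}+\frac12\,\mathbf 1\{\varphi_i=1\}.$$
The weights keep the cost of a step small. The terms involving $\varphi_i$ make a step worthwhile for a bidder of high value.

**Theorem 3.4.** *The shortlist FPA is an anonymous first-price auction. Under non-uniform bidding, its PoA is at most $481F_{1/2}/\sqrt\delta$.*

We first give a sufficient condition for an upper bound, which is used again in Section 4.

**Lemma 3.5.** *Let $R\ge1$, and consider a first-price auction in which $x_i>0$ exactly when $b_i>0$. Suppose that every $b\in G^n$ satisfies the following.*

*(U1) Each bidder with $b_i>0$ has $x_i\ge1/R$ or $J_i-b_ix_i\le RS\,(x_i^+-x_i)$.*

*(U2) $\sum_ie_i\le RS$, where $e_i=\max\{0,J_i-R^2Sx_i\}$.*

*Then the PoA under non-uniform bidding is at most $1+3R$.*

*Proof.* Fix an equilibrium. Let $A_B=\{i:V_i\ge B_i\}$ and $A_{\bar B}=A\setminus A_B$. Each bidder in $A_B$ contributes at least $\mathrm{OPT}(i)$ to $\mathrm{LW}$. For $i\in A_{\bar B}$, put $D_i=B_i-V_i>0$. Then
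$$\mathrm{OPT}(i)\le V_i+\sum_j\min\{D_i,\pi^*_{i,j}v_{i,j}\}.$$
We claim that, for every $j$,
$$\min\{D_i,\pi^*_{i,j}v_{i,j}\}\le e_{i,j}+R\big(\pi^*_{i,j}S_j+x_{i,j}v_{i,j}\big). \tag{4}$$
This is immediate if $x_{i,j}\ge1/R$ or $v_{i,j}\le RS_j$, so assume that neither holds. Then $b_{i,j}>0$, since otherwise any positive bid below $\min\{v_{i,j},D_i\}$ would be a feasible improvement.

By (1), a step on query $j$ strictly increases the spend. By (U1) and $v_{i,j}>RS_j$, it increases the value by at least as much. The step thus gains value and preserves the ROS constraint, so it must violate the budget. Therefore
$$D_i\le B_i-P_i<J_{i,j}\le e_{i,j}+R^2S_jx_{i,j}.$$
Now (4) follows from
$$\min\{R^2S_jx_{i,j},\ \pi^*_{i,j}v_{i,j}\}\le R\sqrt{\pi^*_{i,j}S_j\cdot x_{i,j}v_{i,j}}\le R\big(\pi^*_{i,j}S_j+x_{i,j}v_{i,j}\big).$$
Summing (4) and using (U2) and (2),
$$\mathrm{OPT}\le\mathrm{LW}+2R\sum_jS_j+R\sum_{i\in A_{\bar B}}V_i\le(1+3R)\,\mathrm{LW}.\qquad∎$$

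Next we track the effect of a step in the shortlist FPA. Let $\theta=b^*q^{-h}$, and let $y_i^+$ and $\varphi_i^+$ be the values of $y_i$ and $\varphi_i$ after bidder $i$ takes a step.

**Lemma 3.6.** *Every bidder with a positive bid has $y_i^+\ge y_i$. In addition:*

*(i) if $d_i=0$, then $y_i^+\le1/N_0$;*

*(ii) if $1\le d_i\le h$, then $y_i^+=y_i$;*

*(iii) if $d_i>h$, then $b_iy_i^+\le K\theta y_i/\delta$.*

*Proof.* Primes denote quantities after the step.

(i) The highest bid rises by one level, so $N'_d=N_{d-1}$ for $d\ge1$. Since $N_{h'}\ge N_{h'-1}\ge K^{h'-1}$, we have $h'\le h$. Hence $y_i^+=1/N_{h'-1}$ lies between $1/N_h$ and $1/N_0$.

(ii) Only $N_{d_i-1}$ changes, and $d_i-1<h$. So $h$ and $N_h$ are unchanged.

(iii) Write $d=d_i$. Only $N_{d-1}$ changes, and it increases, so $h'\in\{h,d-1\}$. If $h'=d-1$, then
$$K^{d-2}\le N'_{d-1}\le N_d<K^{d-1},$$
and so $y_i\le K^{1-d}<y_i^+\le K^{2-d}$. If $h'=h<d-1$, then $y_i\le qKy_i=y_i^+\le K^{2-d}$. In both cases,
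$$b_iy_i^+\le\theta q^{h-d}K^{2-d}=K\theta y_i/\delta.\qquad∎$$

*Proof of Theorem 3.4.* The rule is clearly anonymous, and Lemma 3.6 shows that it is monotone. Fewer than $K^{d-1}$ bidders have any given depth $d>h$, so
$$\sum_iy_i\le1+\delta\sum_{k\ge1}q^{-k}=2.$$
At most one bidder has $\varphi_i=1$. Hence the probabilities sum to at most $1$.

The shortlisted bidders bid at least $\theta$ and together win with probability at least $1/8$, so $\theta\le8S$. Also $h\le1+\log_Kn$ and $\varepsilon\ln n=2\ln^2F$, which give $q^h\le qF$. Therefore
$$b^*\le16FS. \tag{5}$$
We verify Lemma 3.5 with $R=160F/\sqrt\delta$.

*Condition (U1).* If $\varphi_i=1$, then $x_i\ge1/2$. Otherwise $b_i\le qM_i$, because bids lie in $G$, and so $\varphi_i^+=q\varphi_i$. As $x_i\le y_i/4$,
$$x_i^+-x_i\ge\delta\varphi_iy_i/8\ge\delta\varphi_ix_i/2 .$$
By (1) and (5),
$$J_i-b_ix_i\le(qb_i+2q^2M_i)(x_i^+-x_i)\le10b^*(x_i^+-x_i)\le RS(x_i^+-x_i).$$

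*Condition (U2).* We have $J_i\le b_iy_i^+/2+b_i\mathbf 1\{\varphi_i^+=1\}$, and $\varphi_i^+=1$ is possible only for a unique highest bidder. By Lemma 3.6(i) and (ii), the sum of $b_iy_i^+$ over the shortlist is at most $2b^*$. So the sum of $J_i$ over the shortlist is at most $2b^*\le RS$.

For any other positive bid, Lemma 3.6(iii) and $y_i\le8x_i$ give
$$J_i\le\frac{K\theta y_i}{2\delta}\le\frac{32F^2}{\delta}Sx_i\le R^2Sx_i,$$
so $e_i=0$. Lemma 3.5 now bounds the PoA by $1+3R\le481F/\sqrt\delta$. ∎

### 3.1 Uniform bidding

A uniform bidder can only take a step on all queries at once. An expensive step on one query can therefore keep it from a valuable gain on another. This leads to a stronger lower bound.

**Theorem 3.7.** *Under uniform bidding, every anonymous first-price auction has PoA at least $F_1/480$.*

*Proof.* Let $\rho$ be the PoA and put $a=\ln(480\rho)$. We must show that $\varepsilon\ln n\le a^2$. This is clear if $\ln n<a$, so assume $n\ge480\rho$.

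*Two bid vectors.* Let $C$ be the supremum of $\sum_iJ_i/S$ over $G_+^n$. By Lemma 3.2, $S$ is positive and $C$ is finite. Also $C\ge q$. Fix $b'\in G_+^n$ with $\sum_iJ_i(b')\ge CS(b')/2$.

Apply Lemma 3.3 with $K=2C$ and $T=\lfloor\log_K(n/(480\rho))\rfloor$. The number of bids equal to $q^T$ is binomial with mean at least $240\rho$. By Chebyshev's inequality, it is below $120\rho$ with probability at most $1/60$. By Markov's inequality, $S>4$ with probability at most $1/2$. So there is a vector $b''$ with $S(b'')\le4$ in which at least $120\rho$ bids equal $q^T$.

Lemma 3.2(a) gives $q^T\le4\rho$. Let $M$ be the smallest element of $G_+$ with $Mq^T>60\rho$. Then
$$1<M\le120\rho/q^T\le120\rho\le n.$$
Fix a set $I$ of $\lceil n/M\rceil\le2n/M$ bidders.

*The instance.* Choose an integer $r$ with $rS(b')\ge1$. For each of the $n!$ permutations of the bidders, create $r$ queries whose bids are the permuted $b'$, and $\lfloor rS(b')\rfloor$ queries whose bids are the permuted $b''$. Put $Z=n!\,rS(b')$. The queries of the first kind have total spend $Z$, and the number of queries of the second kind lies in $[Z/2,Z]$.

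By anonymity, all bidders have the same spend $P\le5Z/n$. Each would also have the same spend $\bar J$ after unilaterally multiplying all of its bids by $q$. We have $\bar J\ge qP$ and $\bar J\ge CZ/(2n)$.

Give each $i\in I$ the values $v_{i,j}=Mb_{i,j}$, the multiplier $1/M$ and the budget $\bar J/q$. Give every other bidder the values $v_{i,j}=b_{i,j}$, the multiplier $1$ and the budget $P$. All constraints hold, and any higher multiplier violates the bidder's budget. So this is an equilibrium, and
$$\mathrm{LW}\le|I|MP+nP\le15Z.$$

*A better allocation.* Under a uniformly random permutation of $b''$, the probability that no member of $I$ bids $q^T$ is at most $(1-1/M)^M\le1/2$. So in at least $Z/4$ queries of the second kind, some member of $I$ bids $q^T$. Split each such query equally among the members of $I$ who bid $q^T$ on it.

By symmetry, all members of $I$ receive the same value. Their total value is at least $ZMq^T/4>15\rho Z$, and their total budget is at least $CZ/(4M)$. The liquid welfare of this allocation is the smaller of the two totals. Since $\mathrm{OPT}\le15\rho Z$, we get $C\le60\rho M\le7200\rho^2/q^T$. Hence
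$$Kq^{T+1}\le(170\rho)^2 .$$
Finally, $(T+1)\ln K>\ln n-a$, so the AM-GM inequality gives
$$2\sqrt{\varepsilon(\ln n-a)}\le\ln K+\varepsilon(T+1)\le2\ln(170\rho)\le2(a-1).$$
Thus $\varepsilon\ln n\le(a-1)^2+a\le a^2$. ∎

**Remark.** Under uniform bidding, replacing each query by $r$ copies and multiplying the budgets by $r$ preserves equilibria and the ratio $\mathrm{OPT}/\mathrm{LW}$. For large $r$ we have $v_{i,j}\le B_i$, and a deterministic allocation achieves $(1-o(1))\mathrm{OPT}$. Theorem 3.7 therefore also holds for the integral PoA of [17], even under their assumption that no value exceeds the bidder's budget.

## 4 Competitive First-Price Auctions

In the shortlist FPA, one bidder's step can move the shortlist and help a rival. We now show that any auction attaining the optimal rate for fixed $\delta$ must sometimes help a rival in this way.

**Theorem 4.1.** *In either bidding model, every competitive first-price auction has PoA at least $\sqrt\delta\,F_{2/3}/16$, even on instances with one query.*

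*Proof.* Let $\rho$ be the PoA on single-query instances. Let $T$ be the least integer with $q^T>2\rho$, so that $q^T\le4\rho$. Define
$$\gamma=\frac\delta{8\rho},\qquad k_t=\Big\lceil\frac{64\rho^2}{\delta q^t}\Big\rceil\quad(1\le t\le T),\qquad s_T=1,\qquad s_{t-1}=k_ts_t .$$
Note that $2\le k_t\le128\rho^2/(\delta q^t)$. We claim that $n<2s_0/\gamma$.

Suppose not, and let everyone bid $1$. At least $n/2\ge s_0$ bidders win with probability at most $2/n\le\gamma/s_0$. Let $I_0$ consist of $s_0$ of them. In round $t=1,\dots,T$ we raise $s_t$ members of $I_{t-1}$, one at a time, from $q^{t-1}$ to $q^t$. The raised bidders form $I_t$. We maintain the following invariant:

> A member of $I_t$ whose current bid is $q^t$ wins with probability at most $\gamma/s_t$.

While the invariant holds,
$$S\le1+\gamma\sum_{t=1}^Tq^t\le1+\gamma q^{T+1}/\delta\le2.$$
At any time in round $t$, at least $s_{t-1}/2$ members of $I_{t-1}$ still bid $q^{t-1}$. Their total probability is at most $\gamma\le\frac1{4\rho}$. By Lemma 3.2(b), one of them has $J_i\le8\rho/s_{t-1}$, and we raise that bidder. Its new probability is at most
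$$\frac{8\rho}{q^tk_ts_t}\le\frac\gamma{s_t}.$$
No other probability increases, because the auction is competitive. So the invariant is preserved. After round $T$, some bidder bids $q^T>2\rho\ge\rho S$. This contradicts Lemma 3.2(a) and proves the claim.

Put $\Lambda=\ln(16\rho/\sqrt\delta)$. Then $\ln k_t\le2\Lambda-\varepsilon t$. Since $q^{T+1}\le8\rho$, we also have $\ln(2/\gamma)\le2\Lambda-\varepsilon(T+1)$ and $\varepsilon(T+1)\le\Lambda$. As $s_0=\prod_tk_t$, the claim gives
$$\varepsilon\ln n\le\sum_{t=1}^{T+1}\varepsilon(2\Lambda-\varepsilon t)\le\int_0^\Lambda(2\Lambda-z)\,dz=\frac32\Lambda^2 .$$
Hence $e^\Lambda\ge F_{2/3}$. ∎

The ratios $k_t$ in this proof decrease geometrically with the level, and we build the same shape into an auction. Put $F=F_{2/3}$ and $L=\ln F$. Define $g(0)=0$ and, for $u>0$,
$$g(u)=\frac u{2n}\exp\Big(\frac1\varepsilon\int_{-\infty}^{\ln u}(2L-z)\,\mathbf 1\{0\le z\le L\}\,dz\Big).$$
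The function $g$ is continuous, strictly increasing and unbounded. It satisfies $g(ru)\ge rg(u)$ for $r\ge1$.

For $b\ne0$, let $\theta>0$ be the unique solution of $\sum_ig(b_i/\theta)=1$. The *tapered FPA* allocates with probabilities $\pi_i(b)=g(b_i/\theta)$. It allocates nothing if $b=0$.

**Theorem 4.2.** *The tapered FPA is an anonymous, competitive first-price auction. Under non-uniform bidding, its PoA is at most $61F_{2/3}$.*

*Proof.* Anonymity is clear. Raising a bid raises $\theta$, which weakly lowers every other bidder's probability. The probabilities sum to $1$, so the rule is monotone as well as competitive.

Write $u_i=b_i/\theta$. Since $g(1)=\frac1{2n}$, the bidders with $u_i\le1$ have total probability at most $1/2$. Thus $\theta\le2S$. Since $\frac32L^2=\varepsilon\ln n$, we have $g(2F)=F\ge1$. Hence
$$u_i\le2F\qquad\text{and}\qquad b_i\le4FS.$$
When bidder $i$ takes a step, $\theta$ is multiplied by some $r\in[1,q]$. We verify Lemma 3.5 with $R=20F$.

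*Condition (U1).* We may assume $x_i\le1/2$. The growth property of $g$ gives $x_i^+\ge qx_i/r$ and $1-x_i^+\le(1-x_i)/r$. Together these give $x_i^+(1-x_i)\ge qx_i(1-x_i^+)$, and so
$$x_i^+-x_i\ge\frac{\delta x_i(1-x_i)}{1+\delta x_i}\ge\frac{\delta x_i}3 .$$
By (1), $J_i-b_ix_i\le5b_i(x_i^+-x_i)\le RS(x_i^+-x_i)$.

*Condition (U2).* If $0<u\le F$, the integrand on $[\ln u,\ln u+\varepsilon]$ is at most $2L-\ln u$. Hence $u\,g(qu)\le qF^2g(u)$. If $F<u\le2F$, then $u\,g(qu)=qu\,g(u)\le4Fg(u)$. As $x_i^+\le g(qu_i)$, both cases give
$$J_i\le q\theta u_i\,g(qu_i)\le8F^2\theta x_i\le16F^2Sx_i .$$
So every $e_i$ is zero. Lemma 3.5 bounds the PoA by $1+60F\le61F$. ∎

### 4.1 Existence of equilibria

**Proposition 4.3.** *In a competitive first-price auction, every instance has an equilibrium under uniform bidding. Every single-query instance has an equilibrium under non-uniform bidding.*

*Proof.* Start from positive multipliers $m_i\le1$ with $m_i\sum_jv_{i,j}\le B_i$. While some bidder with $m_i<1$ can take a step within its budget, let it do so. A step does not increase any rival's spend, and multipliers at most $1$ satisfy the ROS constraint. So all constraints hold throughout, and the process ends after finitely many steps.

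At the end, a deviation that gains value must raise the multiplier. It violates the ROS constraint if $m_i=1$, and the budget if $m_i<1$.

For a single query under non-uniform bidding, run the same process on the bids. Cap each bid at the largest element of $G$ that does not exceed the bidder's value. ∎

## 5 Quasi-Proportional First-Price Auction

The quasi-proportional FPA with exponent $\alpha>0$ has $\pi_i(b)=b_i^\alpha/\sum_kb_k^\alpha$, and it allocates nothing if $b=0$. It is anonymous and competitive. A small exponent gives too much to low bids, while a large exponent makes steps too expensive.

**Theorem 5.1.** *In either bidding model and for every $\alpha>0$, the quasi-proportional FPA has PoA at least $F_1/12$. For fixed $n$ and $\delta$, the limit inferior of its PoA as $\alpha\to\infty$ is at least $(n-1)/4$.*

*Proof.* Let $L=\sqrt{\varepsilon\ln n}$, and suppose that the PoA $\rho$ is less than $e^L/12$.

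First let one bidder bid the largest $\beta\in G_+$ with $\beta^{\alpha+1}\le n$, and let the others bid $1$. Then $S\le1+\beta^{\alpha+1}/n\le2$, so Lemma 3.2(a) gives $\beta\le2\rho$. Hence $n^{1/(\alpha+1)}<q\beta<e^L$, that is, $\alpha+1>L/\varepsilon$. It follows that $q^\alpha>e^L/2>4\rho$.

*Case 1: $q^\alpha>n$.* When everyone bids $1$, we have $S=1$ and $J_i\ge1/2$ for all $i$. Lemma 3.2(c) gives $\rho\ge\sqrt n/6$. But $L\le(\varepsilon+\ln n)/2$ implies $e^L\le\sqrt{2n}$, a contradiction.

*Case 2: $q^\alpha\le n$.* Now let $\beta$ be the largest element of $G_+$ with $(q\beta)^\alpha\le n$. Then $\beta\ge1$, and $z=\beta^\alpha/n$ lies in $[\frac1n,\frac1{4\rho}]$. Let a set $I$ of $\lfloor\frac1{4\rho z}\rfloor\ge\frac1{8\rho z}$ bidders bid $\beta$, and let the others bid $1$.

The total weight $\sum_kb_k^\alpha$ lies in $[n,2n]$, so $I$ has probability at most $\frac1{4\rho}$. By Lemma 3.2(a), $S\le1+\frac\beta{4\rho}\le1+S/4$, and hence $S\le4/3$.

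After a step by a member of $I$, the total weight is at most $3n$. Thus $J_i\ge q\beta\cdot q^\alpha z/3$ for $i\in I$. Lemma 3.2(b) now gives $q\beta\cdot q^\alpha\le64\rho^2$. The choice of $\beta$ gives $q\beta\ge n^{1/\alpha}/2$, so
$$128\rho^2\ge n^{1/\alpha}q^\alpha=\exp\Big(\frac{\ln n}\alpha+\alpha\varepsilon\Big)\ge e^{2L}.$$
This is again a contradiction.

For the last claim, take $b=(q,1,\dots,1)$ and $I=\{2,\dots,n\}$. As $\alpha\to\infty$, the probability of $I$ tends to $0$, while $S\to q$ and $J_i\to q/2$ for $i\in I$. If the PoA is at most $\rho$ along a sequence $\alpha\to\infty$, then Lemma 3.2(b) gives $(n-1)/2\le2\rho$. ∎

**Theorem 5.2.** *Let $\alpha\ge1$, $C=q^{\alpha+1}$ and $\lambda=q+1/\alpha$. In either bidding model, the quasi-proportional FPA has PoA at most $C+\lambda n^{1/\alpha}$. If $C\le2$, its PoA is at most $1+\lambda n^{1/\alpha}$. In particular:*

*(a) for $\alpha=\sqrt{(\ln n)/\varepsilon}$, the PoA is at most $5F_1$;*

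*(b) for $\delta\le1/3$ and $\alpha=1/(3\delta)$, the PoA is at most $1+(1+4\delta)n^{3\delta}$.*

*Proof.* On each query, $J_i\le Cb_ix_i$. As in [17], the power mean inequality gives $\max_ib_i\le n^{1/\alpha}S$. Fix an equilibrium and put $Y_i=\sum_j\pi^*_{i,j}b_{i,j}$. By (2), $\sum_iY_i\le n^{1/\alpha}\mathrm{LW}$.

A bidder with $\mathrm{OPT}(i)\le V_i$ contributes at least $\mathrm{OPT}(i)$ to $\mathrm{LW}$. Any other bidder has $V_i<B_i$ and contributes $V_i$. It suffices to show that such a bidder satisfies
$$\mathrm{OPT}(i)\le CV_i+\lambda Y_i,\qquad\text{and}\qquad\mathrm{OPT}(i)\le V_i+\lambda Y_i\ \text{ if }C\le2. \tag{6}$$

*Non-uniform bidding.* Let $D_i=B_i-V_i$, and let $Q_i$ be the set of queries with $v_{i,j}>0$ and $\pi^*_{i,j}>x_{i,j}$. Then
$$\mathrm{OPT}(i)\le V_i+\sum_{j\in Q_i}\min\{D_i,\ \pi^*_{i,j}(1-x_{i,j})v_{i,j}\}. \tag{7}$$
Fix $j\in Q_i$ and drop the subscripts $i,j$. As in Lemma 3.5, $b>0$. With $w=q^\alpha-1\ge\alpha\delta$,
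$$x^+-x=\frac{wx(1-x)}{1+wx}>0.$$
So a step on query $j$ violates a constraint.

If it violates the ROS constraint, then $v(x^+-x)<J-bx$. By (1),
$$(1-x)v<qb(1-x)+\delta b\Big(\frac1w+x\Big)\le\lambda b,$$
and the term for $j$ in (7) is at most $\lambda\pi^*b$.

If it violates the budget, then $D_i\le(C-1)bx$. Since $bx\le P_i\le V_i$, this gives $\mathrm{OPT}(i)\le B_i\le CV_i$. When $C\le2$, it also bounds the term for $j$ by $bx\le\pi^*b$. Both parts of (6) follow.

*Uniform bidding.* Since $\mathrm{OPT}(i)>V_i$, some query of positive value has $x_{i,j}<1$. We have $m_i>0$, since otherwise a small positive multiplier would be a feasible improvement. The ROS constraint then forces $m_i\le1$. Also $\mathrm{OPT}(i)\le Y_i/m_i$, which proves (6) if $m_i=1$.

If $m_i<1$, a step gains value and preserves the ROS constraint. It must violate the budget, so $B_i<CP_i=Cm_iV_i$. Hence
$$\mathrm{OPT}(i)\le\min\{Cm_iV_i,\ Y_i/m_i\}\le\min\{CV_i,\ \sqrt{CV_iY_i}\}.$$
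When $C\le2$, the square root is at most $V_i+Y_i$. This proves (6).

For (a), note that $\alpha\ge1$, $C=qF_1$, $n^{1/\alpha}=F_1$ and $\lambda\le3$. For (b), note that $C\le e^{1/3+\delta}\le2$ and $\lambda=1+4\delta$. ∎

**Corollary 5.3.** *Fix either bidding model, and let $\rho^*(n,\delta)$ be the infimum of the PoA over first-price auctions. As $n\to\infty$ with $\delta=\delta(n)\in(0,1]$:*

1. *$\rho^*=O(1)$ if and only if $\delta\ln n=O(1)$.*
2. *$\rho^*\le2+o(1)$ if and only if $\delta\ln n\to0$.*
3. *If $n^{-1/2}\le\delta\le1/\ln n$, then $\rho^*=2+\Theta(\delta\ln n)$.*

*Proof.* Since $\delta/2\le\varepsilon\le\delta$, item 1 follows from Theorems 3.1 and 5.2(a). Items 2 and 3 follow from the second part of Theorem 3.1 and from Theorem 5.2(b). For item 2, note that $\delta\ge n^{-1/2}$ eventually holds along any subsequence on which $\delta\ln n$ is bounded away from zero. ∎

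## 6 Discussion

Under non-uniform bidding, the unbounded loss comes from the combination of budgets and first-price payments. The standard arguments give a constant PoA on the same grid when either one is removed. For the second case we use the proportional mechanism [14, 5], in which $x_i=b_i/\sum_kb_k$ and every bidder pays its bid whether or not it wins.

**Proposition 6.1.** *Under non-uniform bidding with bids in $G$:*

*(a) without budgets, the deterministic FPA has PoA at most $2+\delta$;*

*(b) with budgets, the proportional mechanism has PoA at most $2+2\delta$.*

*Proof.* (a) If bidder $i$ loses query $j$ and $v_{i,j}>qS_j$, it can win the query with a bid in $G$ below its value. So at equilibrium every loser has $v_{i,j}\le qS_j$. By (2), $\mathrm{OPT}\le\mathrm{LW}+q\sum_jS_j\le(1+q)\mathrm{LW}$.

(b) Here $S_j=\sum_ib_{i,j}$ and $P_i=\sum_jb_{i,j}$. Consider a bidder with $V_i<B_i$. If a step on some query violates its budget, then $\mathrm{OPT}(i)\le B_i<qP_i\le qV_i$.

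Otherwise we claim that $(1-x_{i,j})v_{i,j}\le qS_j$ for all $j$. If $b_{i,j}>0$, a step costs $\delta b_{i,j}$ and gains probability $\delta b_{i,j}(1-x_{i,j})/(S_j+\delta b_{i,j})$. It would be a feasible improvement if the claim failed. If $b_{i,j}=0$ and $v_{i,j}>S_j$, a small positive bid would be a feasible improvement.

In both cases $\mathrm{OPT}(i)\le qV_i+q\sum_j\pi^*_{i,j}S_j$. Summing over bidders and using (2) gives $\mathrm{OPT}\le2q\,\mathrm{LW}$. ∎

Our lower bounds are asymptotic worst-case statements, and we have not optimized their constants. They concern deterministic bids. A bidder who randomizes between adjacent bids can adjust its expected spend continuously, and our constructions do not cover that case. Under non-uniform bidding they also use values that exceed budgets. This is the regime in which [17] showed randomization to be necessary.

Three questions remain open. The bounds for general and for competitive auctions each leave a gap of order $1/\sqrt\delta$, so they need not match up to constants when $\delta$ tends to zero with $n$. We do not know whether anonymity can be removed from Theorem 3.7. We also do not know whether the rate $F_{1/2}$ can be attained by an auction that always has an equilibrium.
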